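# Attaining the Ramp-Loss Bound in Time Subexponential in the Effective Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—On-line kernel algorithms yield classifiers whose risk is bounded by the best hinge loss of a linear function. Uniform convergence gives a stronger guarantee, in terms of the ramp loss, but supplies no algorithm for attaining it. We show that, for every distribution and with no assumption on the labels, the best ramp loss at margin $\gamma$ can be attained within $\varepsilon$ in time $\exp(d^{1/2+\eta}\,\mathrm{poly}(\ln(1/\gamma)/\varepsilon))$. Here $\eta>0$ is any constant and $d$ is the log-determinant effective dimension of the kernel. In particular, halfspaces over $\{0,1\}^d$ with weights $2^{d^{o(1)}}$, and arbitrary Boolean functions of $d^{o(1)}$ of them, are agnostically learnable under every distribution in time $2^{d^{1/2+o(1)}}$. The best previous bound for agnostic learning of halfspaces was $2^{O(d/\log\log d)}$.**

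**The proof rests on a regularity property of point sets. Every finite subset of $\mathbb R^d$ has a partition of entropy about $\sqrt d$ such that, on each cell, a linear function that concentrates near a single value can be recovered from a very noisy guess.**

***Index Terms*—Agnostic learning, halfspaces, kernel functions, margin bounds, pattern recognition, statistical learning theory.**

## I. Introduction

In binary pattern recognition a learner receives independent copies of a random example $(X,Y)\in\mathcal X\times\{-1,1\}$. It must return a hypothesis $h$ for which $\mathtt{risk}(h)=\mathbb P(h(X)\ne Y)$ is small. We assume nothing about the distribution of the examples, and we allow $h$ to be any function that the learner can evaluate.

Let $K$ be a kernel with $K(x,x)\le1$ and let $\mathcal H_K$ be its reproducing kernel Hilbert space. Two standard measures of the quality of $f\in\mathcal H_K$, $\|f\|\le 1$, at margin $\gamma$ are the *hinge loss* and the *ramp loss*

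$$\ell_\gamma(f(x),y)=\max\{0,\,1-yf(x)/\gamma\},\qquad \ell'_\gamma=\min\{1,\ell_\gamma\}.$$

Cesa-Bianchi, Conconi, and Gentile [1] showed how to extract, from one pass of the kernel Perceptron, a hypothesis whose risk is essentially bounded by the best average hinge loss. For the second-order Perceptron, their complexity term is governed by a log-determinant $\sum_i\ln(1+\Lambda_i/a)$ of the Gram matrix. They compared these results with the bound of Bartlett and Mendelson [2], which involves the smaller ramp loss. They also pointed out that a uniform bound of that kind does not say how to find a hypothesis that optimizes it.

The difference between the two losses is substantial. A badly misclassified example costs about $1/\gamma$ in hinge loss, so a fraction $\gamma$ of wrong labels can make the hinge bound vacuous. Other convex surrogates and changes of kernel help very little [3], [4]. Under standard hardness assumptions, the ramp-loss bound cannot be attained in polynomial time [5], [6]. The question is how much time it does require.

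Two general methods are known. Shalev-Shwartz, Shamir, and Sridharan [5] use polynomial approximation and need time $\exp(\widetilde O(1/\gamma))$, whatever the spectrum of the kernel. In dimension $d$, exhaustive search needs time exponential in $d$. This was recently improved to $2^{O(d/\log\log d)}$ at fixed accuracy [7]. An exponent polynomially smaller than $d$ was known for special halfspaces, such as disjunctions [8]. It was also known in the absence of noise: Alman, Patel, and Servedio [9] learn functions of $k$ halfspaces from noiseless labels in time $2^{\sqrt d\,(\log d)^{O(k)}}$.

In this paper we reach the exponent $1/2$ with arbitrary labels. From the instances alone, we compute a linear space of dimension $\exp(d^{1/2+o(1)})$ that approximates every clipped linear function in the mean (Section II). Least absolute deviation regression over this space, as in [10], then attains the ramp-loss bound (Section III). For kernels, the role of $d$ is played by the population version of the log-determinant in [1].

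Several ingredients are borrowed. Paying exponentially for a lucky Gaussian guess is central to [9]. Low-entropy decompositions of a measure, and their analysis through a Gaussian channel, come from [11], [12]. A reweighting argument of cost $\sqrt d$ appears in [13]. Iterating a Poincaré inequality is a standard device in higher order concentration [14]. To our knowledge, the regularity property in Proposition 6 and the decoder in Lemma 7 are new.

## II. Approximation of Clipped Linear Functions

Fix $0<\eta\le1/20$ and let $J=\lceil1/\eta\rceil$. Let $D\ge d$ be a parameter, always larger than a constant depending on $\eta$, and set

$$\Delta=D^{1/2-\eta},\qquad \rho=D^{1/2+\eta},\qquad t=D^{-1/2-2\eta}.$$

The constants hidden in $\lesssim$, $\gtrsim$, and $O(\cdot)$ depend only on $\eta$ and on the order of any fixed moment involved. For vectors, matrices, and tensors, $\|\cdot\|$ is the Euclidean norm of the entries, and $\|\cdot\|_{\rm op}$ is the operator norm.

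In Sections II-A to II-C, all sets are parts of a multiset $S$ of $n$ points of $\mathbb R^d$ satisfying $\|x\|^2\le D$. When a set $A$ is under discussion, $X$ is uniform on $A$, with mean $m_A$ and covariance $\Sigma_A$. Primes denote independent copies, and $g$ is an independent standard Gaussian vector. For a partition $\mathcal P$ of $A$ we write

$$p_B=|B|/|A|,\qquad H(\mathcal P)=\sum_{B\in\mathcal P}p_B\ln(1/p_B),$$

and we extend any set function $F$ by $F(\mathcal P)=\sum_Bp_BF(B)$.

Time is measured in the real-number model, with exact linear algebra, elementary functions, and random sampling. *Efficiently* means in time polynomial in $n$ and $D$. Some steps require the Gaussian expectation of an explicit function bounded by $O(D)$. We estimate these by sampling to accuracy $(nD)^{-4}$, using enough samples that all estimates of the whole run are correct except with probability $1/D$. The statements of Sections II-A to II-C assume that they are correct.

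### A. Smooth Sets

Let $\theta=X+\sqrt\Delta\,g$ and let $\mathcal I(A)$ be the mutual information between $X$ and $\theta$. Then $0\le\mathcal I(A)\le D/(2\Delta)$. By the chain rule, $\mathcal I(A)-\mathcal I(\mathcal P)\ge0$ is the information that $\theta$ carries about the cell containing $X$.

Consider the reversible Markov chain on $A$ that draws $\theta$ given $X$, and then draws $X^*$ from the conditional law of $X$ given $\theta$. We call $A$ *smooth* if this chain has spectral gap at least $1/400$. Singletons count as smooth.

*Lemma 1:* For any $A$ one can efficiently find a partition $\mathcal P$ into smooth sets with $H(\mathcal P)\le5(\mathcal I(A)-\mathcal I(\mathcal P))$.

*Proof:* Estimate the transition matrix. If the estimated gap is at least $1/300$, then $A$ is smooth. Otherwise, by Cheeger's inequality [15], a level set $B$ of the second eigenvector has $p=p_B\le1/2$ and

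$$\mathbb P(X^*\notin B\mid X\in B)\le\sqrt{2/300}+o(1)\le0.1 .$$

Write $\mathrm{kl}$ for the binary relative entropy. By data processing, the information in $\theta$ about the event $X\in B$ is at least

$$p\,\mathrm{kl}(0.9,p)\ge0.4\,p\ln(1/p)\ge H(\{B,A\setminus B\})/5 .$$

Split $A$ in this way and recurse. Both sides of the claimed inequality add up along the recursion. □

Let $A$ be smooth. Conditioning on $X$ and conditioning on $\theta$ are adjoint operators, so $\operatorname{Var}\mathbb E[F(\theta)\mid X]\le\frac{399}{400}\operatorname{Var}F(\theta)$. The Gaussian Poincaré inequality then gives

$$\operatorname{Var}F(\theta)\le400\,\mathbb E\operatorname{Var}(F(\theta)\mid X)\le400\Delta\,\mathbb E\|\nabla F(\theta)\|^2 .$$

By iteration, if $\mathbb E\nabla^iF(\theta)=0$ for $0\le i<j$, then

$$\mathbb EF(\theta)^2\le(400\Delta)^j\,\mathbb E\|\nabla^jF(\theta)\|^2. \tag{1}$$

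Define the tensor-valued Appell polynomials $P_j$ by

$$\frac{e^{\langle\zeta,\theta\rangle}}{\mathbb Ee^{\langle\zeta,\theta\rangle}}=\sum_{j\ge0}\frac{\langle P_j(\theta),\zeta^{\otimes j}\rangle}{j!}.$$

For a symmetric tensor $T$ of order $j$, the mean of $\nabla^i\langle P_j,T\rangle$ is $j!\,T$ if $i=j$ and zero otherwise. Multiplying the generating function by $X$ and averaging gives $\nabla_\zeta\ln\mathbb Ee^{\langle\zeta,X\rangle}$. Hence

$$\mathbb E[X\otimes P_j(\theta)]=\kappa_{j+1}(X), \tag{2}$$

where $\kappa_j$ denotes the $j$th cumulant tensor.

By (1), $\mathbb E\langle P_j(\theta),T\rangle^2\lesssim\Delta^j\|T\|^2$. Let $Z=M(X-c)$ with $\|M\|_{\rm op}\le1$. Then (2) and the Cauchy–Schwarz inequality give, for every vector $v$ and every $j\ge1$,

$$\|\kappa_{j+1}(Z)[v]\|^2\lesssim\Delta^j\operatorname{Var}\langle v,Z\rangle, \tag{3}$$

where $[v]$ denotes contraction of one index with $v$.

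For small $j$ this bound is far too weak for our purposes. The next lemma shows that its validity for large $j$ forces a better bound for small $j$.

*Lemma 2:* Let $A$ be smooth and $Z=M(X-m_A)$, with $\|M\|_{\rm op}\le1$ and $\operatorname{Cov}Z\preceq2I$. For every fixed $k$,

$$\|\kappa_k(Z)\|^2\lesssim D^{k/2},\qquad\mathbb E|\langle Z,Z'\rangle|^k\lesssim D^{k/2}.$$

*Proof:* Put $R=\langle Z,Z'\rangle$, so that $\mathbb ER^j=\|\mathbb EZ^{\otimes j}\|^2$. Let $m\ge\max\{k,2J\}$ be even and set

$$b=\max_{2\le j\le m}\|\kappa_j(Z)\|^{2/j}.$$

Moment tensors are sums of tensor products of cumulants, and conversely. The norm is multiplicative on tensor products. Therefore,

$$\|R\|_{L^m}\lesssim b,\qquad\|\kappa_j(Z)\|^{2/j}\lesssim\|R\|_{L^j}.$$

It suffices to show $b\lesssim\sqrt D$. For $j>J$, summing (3) over an orthonormal basis gives $\|\kappa_j(Z)\|^2\lesssim D\Delta^{j}\le D^{j/2}$. So we may assume that the maximum defining $b$ is attained at some $j\le J$. By Hölder's inequality, for a constant $\alpha>0$,

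$$b\lesssim\|R\|_{L^J}\le\|R\|_{L^2}^\alpha\|R\|_{L^m}^{1-\alpha}\lesssim\|R\|_{L^2}^\alpha\,b^{1-\alpha}.$$

Thus $b\lesssim\|R\|_{L^2}=\|\operatorname{Cov}Z\|\le2\sqrt d$. □

*Lemma 3:* Let $A$ be smooth and $Z=M(X-c)$ with $\|M\|_{\rm op}\le1$. Let $s$ be the sum of the eigenvalues of $\operatorname{Cov}Z$ that exceed $2$. Then

$$\mathbb E\big\|\mathbb E[Z\mid Z+\sqrt\rho\,g]-\mathbb EZ\big\|^2\lesssim s+D/\rho .$$

*Proof:* We may take $c=m_A$. Let $a(\cdot)$ be the conditional mean in the statement and let $e$ be the quantity to be bounded. Realize the observation as $M\theta+\xi$, where $\xi$ is an independent Gaussian with covariance $\rho I-\Delta MM^\top\succeq(\rho/2)I$. Put $U(u)=\mathbb E_\xi\,a(u+\xi)$. Then $e=\mathbb E\langle Z,U(M\theta)\rangle$, and Bessel's inequality for Hermite polynomials gives

$$\mathbb E\|(\nabla^jU)(M\theta)\|^2\le j!\,(2/\rho)^je .$$

For each coordinate $F$ of $\theta\mapsto U(M\theta)$, the difference $F-\sum_{j<J}\langle P_j,\mathbb E\nabla^jF\rangle/j!$ satisfies the hypothesis of (1) at order $J$. Using (2) for the polynomial part and (1) for the difference, we obtain

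$$e\le\sum_{j=1}^{J-1}\frac{\big|\langle\kappa_{j+1}(Z),\mathbb E(\nabla^jU)(M\theta)\rangle\big|}{j!}+O\Big(\sqrt{D(\Delta/\rho)^Je}\Big).$$

Hence $e\lesssim\sum_{j=1}^{J-1}\rho^{-j}\|\kappa_{j+1}(Z)\|^2+1/D$.

Let $\Pi$ project on the eigenvectors of $\operatorname{Cov}Z$ with eigenvalue at most $2$. Apply Lemma 2 to $\Pi Z$, and apply (3) to the entries having some index outside the range of $\Pi$. This gives $\|\kappa_{j+1}(Z)\|^2\lesssim D^{(j+1)/2}+\Delta^js$, and the claim follows. □

### B. Regular Sets

From now on, $Z$ denotes the *normalized point* of $A$,

$$Z=M(X-m_A),\qquad M=(I+\Sigma_A)^{-1/2},$$

and $R=\langle Z,Z'\rangle$. Note that $\operatorname{Cov}Z\preceq I$ and $\|Z\|\le2\sqrt D$. Define

$$\phi(z)=\big(t^{j/2}z^{\otimes j}\big)_{j=1}^J,\qquad\Phi(A)=\|\mathbb E\phi(Z)\|^2,\qquad\sigma(A)=\|\operatorname{Cov}\phi(Z)\|_{\rm op}.$$

For smooth $A$, Lemma 2 and $\mathbb EZ=0$ give $\Phi(A)\lesssim t^2D$.

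A smooth set $A$ is *regular* if it has the following two properties.

- (R1) There is a *core* $A_0\subseteq A$, with $|A_0|\ge(1-D^{-\eta})|A|$, such that $\mathbb E[e^{R/\rho}\mid X,X'\in A_0]\le e^2$.
- (R2) $\sigma(A)\le D^\eta t$.

We show that if either property fails, then splitting $A$ lowers a potential. One part of this potential is $\mathcal L(A)=\ln\det(I+\Sigma_A)$, which lies in $[0,D]$. The *gain* of a partition $\mathcal P$ of $A$ is $G=\mathcal L(A)-\mathcal L(\mathcal P)$. For $B\in\mathcal P$ let

$$a_B=M(m_B-m_A),\qquad Q_B=M(I+\Sigma_B)M .$$

Then $\sum_Bp_B(Q_B+a_Ba_B^\top)=I$, and therefore

$$G=\sum_Bp_B\big(\|a_B\|^2+\operatorname{tr}(Q_B-I)-\ln\det Q_B\big).$$

The function $u-1-\ln u$ is at least $(\sqrt u-1)^2$ for $u>0$, and at least $u/7$ for $u\ge2$. Let $s_B$ be the sum of the eigenvalues exceeding $2$ of $\operatorname{Cov}(Z\mid X\in B)\preceq Q_B$. We obtain

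$$\sum_Bp_B\big(\|a_B\|^2+\|Q_B^{1/2}-I\|^2\big)\le G,\qquad\sum_Bp_B\,s_B\le7G. \tag{4}$$

*Lemma 4:* Given a smooth set $A$, one can efficiently find either a core, or a partition $\mathcal Q$ such that every refinement of $\mathcal Q$ into smooth sets has gain $G\gtrsim\rho\,(H(\mathcal Q)+D^{-\eta})$.

*Proof:* For $B\subseteq A$, let $\mathcal E(B)$ be the value of $\mathbb E\|\mathbb E[Z\mid Z+\sqrt\rho g]\|^2$ when $X$ is uniform on $B$. Here $Z$ remains normalized with respect to $A$. By Jensen's inequality, $\mathcal E$ cannot decrease when a partition is refined.

Let $\nu$ be uniform on a set $A'\subseteq A$ with $|A'|\ge|A|/2$, and suppose that $\Lambda=\ln\mathbb E_{\nu\times\nu}\,e^{R/\rho}>2$. A *cap* is the set of points of $A'$ where $\langle Z,z'\rangle$ is at least some threshold, for $z'$ the normalization of a point of $A'$. There are at most $n^2$ nonempty caps. We claim that one of them satisfies

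$$\mathcal E(B)\ge(\rho/2)\ln(e/p_B). \tag{5}$$

To prove this, draw $(X,X')$ with density $e^{R/\rho-\Lambda}$ relative to $\nu\times\nu$, and put $u=\mathbb ER/\rho$. The relative entropy of this law from $\nu\times\nu$ is $u-\Lambda$.

Let $\Theta=Z+Z'+\sqrt\rho\,g$. The terms in $\langle Z,Z'\rangle$ cancel in the joint density, so $X$ and $X'$ are independent and identically distributed given $\Theta$. (This is the Hubbard–Stratonovich transformation.) Consequently,

$$u\rho=\mathbb E\|\mathbb E[Z\mid\Theta]\|^2=\mathbb E\big\|\mathbb E[Z\mid Z+\sqrt\rho g,\,X']\big\|^2 .$$

Given $X'$, the density $\vartheta$ of $X$ relative to $\nu$ is an increasing function of $R$. Draw $V$ uniformly from $[0,\vartheta(X)]$. Given $(X',V)$, the point $X$ is uniform on the cap $B=\{\vartheta\ge V\}$. By Jensen's inequality, $\mathbb E\,\mathcal E(B)\ge u\rho$.

Given $X'$, the variable $V$ has density $v\mapsto\nu(\vartheta\ge v)$. Comparing it with the density $(1+v)^{-2}$ on $(0,\infty)$ yields

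$$\mathbb E\ln\frac1{\nu(B)}\le2\,\mathbb E\ln(1+V)\le2\,\mathbb E\ln\vartheta(X)+2\le2(u-\Lambda)+2 .$$

The middle step uses $\mathbb E[1/\vartheta(X)]=1$. Since $p_B\ge\nu(B)/2$ and $\Lambda>2$, we get $\mathbb E\ln(e/p_B)\le2u$. This proves (5).

Now start from $A'=A$. While $|A'|\ge(1-D^{-\eta})|A|$ and $\Lambda>2$, find and remove a cap satisfying (5) with $\rho/3$ in place of $\rho/2$. If the process stops with the size condition still true, then $A'$ is a core.

Otherwise, let $\mathcal Q$ consist of the removed caps and the remainder. Let $H^*$ be the sum of $p_B\ln(e/p_B)$ over the caps, so that $H^*\ge\max\{H(\mathcal Q),D^{-\eta}\}$. For any refinement $\mathcal P$ into smooth sets, Lemma 3 applied to each cell, together with (4), gives

$$\rho H^*/3\le\mathcal E(\mathcal Q)\le\mathcal E(\mathcal P)\lesssim G+D/\rho .$$

Since $D/\rho=\rho D^{-2\eta}\le D^{-\eta}\rho H^*$, we conclude that $G\gtrsim\rho H^*$. □

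To obtain (R2) we use $\Phi$ as a second potential. If the normalization were fixed, $\Phi$ could only grow under refinement. The next lemma shows that renormalizing each cell costs little compared with the gain. Its proof is in the Appendix.

*Lemma 5:* Let $A$ be smooth.

(a) Every partition $\mathcal P$ of $A$ into smooth sets satisfies
$$\Phi(\mathcal P)-\Phi(A)\ge-O(t^2G+D^{-2J-4}).$$

(b) If (R2) fails, one can efficiently find a partition $\mathcal Q$ into two sets such that every refinement $\mathcal P$ into smooth sets satisfies at least one of
$$G\gtrsim\frac{\rho\,(H(\mathcal Q)+D^{-J-2})}{\ln D},\qquad\Phi(\mathcal P)-\Phi(A)\ge2t-O(t^2G+D^{-2J-4}).$$

*Proposition 6:* One can efficiently partition $S$ into regular sets, and find their cores, so that the partition has entropy $O(D^{1/2+\eta})$.

*Proof:* First apply Lemma 1 to $S$. This costs entropy at most $5\mathcal I(S)\lesssim D^{1/2+\eta}$. On smooth sets, the potential

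$$\mathcal V=5\mathcal I+D^{-1/2}\mathcal L-\Phi/t$$

satisfies $|\mathcal V|\lesssim D^{1/2+\eta}$.

Suppose that Lemma 4 finds no core for a current cell $A$, or that (R2) fails for $A$. Take the partition $\mathcal Q$ supplied by Lemma 4 or Lemma 5(b), and refine it to $\mathcal P$ by Lemma 1. Then

$$H(\mathcal P)\le H(\mathcal Q)+5(\mathcal I(A)-\mathcal I(\mathcal P)).$$

By Lemma 5(a) and $t=D^{-1/2-2\eta}$,

$$D^{-1/2}G+\frac{\Phi(\mathcal P)-\Phi(A)}t\ge\tfrac12D^{-1/2}G-O(D^{-2J-3}).$$

Since $D^{-1/2}\rho=D^\eta$, the right side exceeds $H(\mathcal Q)$ in the case of Lemma 4 and in the first alternative of Lemma 5(b). In the second alternative we may add $2$ to the right side, while $H(\mathcal Q)\le\ln2$.

In every case, therefore, $H(\mathcal P)<\mathcal V(A)-\mathcal V(\mathcal P)$. In particular $\mathcal P$ is nontrivial. Replace $A$ by the cells of $\mathcal P$ and continue. There are at most $n$ replacements, and the inequalities telescope. □

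### C. Decoding on a Regular Set

Put $\beta=D^{-\eta/J}$. The next lemma considers a linear function that is concentrated at a scale much finer than our current uncertainty about it. It shows that this uncertainty can be reduced.

*Lemma 7:* Let $A$ be regular, with a known core. Given $v_0\in\mathbb R^d$ and $r>0$, put $h=rD^{-4\eta}$. One can generate a random list of at most $\exp(2D^{1/2+10\eta})$ vectors, each efficiently, with the following property. For any fixed $v\in\mathbb R^d$ and $b\in\mathbb R$ such that

$$\|v-v_0\|\le r,\qquad\mathbb P\big(|\langle v,Z\rangle+b|\le h\big)\ge2\beta,$$

the list contains, with probability at least $1-1/D$, a vector $v_1$ with $\operatorname{Var}\langle v-v_1,Z\rangle\le r^2D^{-2\eta}$.

*Proof:* For $\omega\in\mathbb R^d$ put

$$\psi=\mathbf 1_{A_0}e^{i\langle\omega,Z\rangle},\qquad\chi(\omega)=\mathbb E\psi,\qquad\Psi_j=\mathbb E\,\psi Z^{\otimes j}.$$

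For $0<\tau\le\sqrt t$ consider the computable map

$$F_\tau(u)=\mathbb E\Big[\mathbf 1_{A_0}\,Z\exp\big(i\langle u,Z\rangle+\tau^2\|Z\|^2/2\big)\Big].$$

With $\mathrm{He}_j$ denoting the Hermite tensors,

$$F_\tau(\omega+\tau g)=\sum_{j\ge0}\frac{(i\tau)^j}{j!}\,\Psi_{j+1}[\mathrm{He}_j(g)].$$

As functions of $g$ the terms are orthogonal, and the $j$th has mean square $\tau^{2j}\|\Psi_{j+1}\|^2/j!$.

The moments of $R$ on the core are squared norms, hence nonnegative. So (R1) also bounds the mean of $e^{-R/\rho}$, and $\|\Psi_j\|^2\le2e^2j!\rho^j$ for every $j$. The terms with $j\ge J$ thus have total mean square $\lesssim\rho(t\rho)^J\le1$. For the remaining terms, (R2) gives

$$\sum_{j=1}^Jt^j\big\|\Psi_j-\chi(\omega)\mathbb EZ^{\otimes j}\big\|^2=\big\|\mathbb E\,\psi\,(\phi(Z)-\mathbb E\phi(Z))\big\|^2\le D^\eta t .$$

Put $\xi_j=i^j(\mathbb EZ^{\otimes(j+1)})[\mathrm{He}_j(g)]/j!$. We have shown that

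$$\mathbb E_g\Big\|F_\tau(\omega+\tau g)-\chi(\omega)\sum_{j=1}^{J-1}\tau^j\xi_j\Big\|^2\lesssim D^\eta. \tag{6}$$

The vectors $\xi_j$ depend on neither $\omega$ nor $\tau$, and $\xi_1=iCg$, where $C=\operatorname{Cov}Z$. By (6) and Lemma 2 we also have $\mathbb E_g\|F_\tau(\omega+\tau g)\|^2\lesssim D$. We isolate $\xi_1$ by extrapolating over several frequencies.

The Fejér kernel $\int_{-1}^1(1-|c|)e^{icu}\,dc$ is nonnegative, and it is at least $0.9$ for $|u|\le1$. The event $|\langle v,Z\rangle+b|\le h$ meets the core in a set of probability at least $\beta$. Hence

$$2\int_0^1|\chi(cv/h)|\,dc\ge0.9\beta,$$

so $|\chi(cv/h)|\ge\beta/4$ on a subset of $[0,1]$ of measure at least $\beta/5$.

Draw $c_1,\dots,c_{J-1}$ uniformly from $[0,1]$. With probability at least $(\beta/10)^J$, they all lie in this subset, at distance at least $\beta/(20J)$ from each other and from $0$. Lagrange interpolation then gives complex numbers $b_l$, with $|b_l|\lesssim\beta^{-J}=D^\eta$, such that

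$$\sum_lb_l\,\chi(c_lv/h)\,c_l^{\,j}=\mathbf 1\{j=1\},\qquad j=1,\dots,J-1 .$$

Draw each $\tilde b_l$ uniformly from the complex disc of radius $D$. With probability at least $D^{-4J}$, we have $|\tilde b_l-b_l|\le1/D$ for all $l$. For $u\in\mathbb R^d$ define

$$\widehat v(u)=h\Big(Cu-\operatorname{Im}\sum_l\tilde b_l\,F_{c_l\sqrt t}(c_lu)\Big).$$

Suppose first that $u=v/h+\sqrt t\,g$. By (6), the sum over $l$ equals $i\sqrt t\,Cg$ up to an error of mean square $O(D^{3\eta})$. So, with probability at least $1/2$,

$$\|\widehat v(u)-Cv\|\le hD^{2\eta}=rD^{-2\eta}. \tag{7}$$

The algorithm does not know $v$, and draws $u=v_0/h+\sqrt t\,g$ instead. The likelihood ratio of the two Gaussian laws has second moment

$$\exp\big(\|v-v_0\|^2/(h^2t)\big)\le\exp(D^{1/2+10\eta}).$$

By Cauchy–Schwarz, (7) still holds with probability at least $\frac14\exp(-D^{1/2+10\eta})$.

Put $\alpha=D^{-2\eta}$ and output $v_1=v_0+(C+\alpha I)^{-1}(\widehat v(u)-Cv_0)$. Under (7), we have $v-v_1=(C+\alpha I)^{-1}y$ for some $y$ with $\|y\|\le2\alpha r$. Since $\lambda/(\lambda+\alpha)^2\le1/(4\alpha)$ for $\lambda\ge0$, it follows that $\operatorname{Var}\langle v-v_1,Z\rangle\le\alpha r^2$. Independent repetitions of the whole experiment give the list. □

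### D. The Approximating Space

Let $\operatorname{clip}(u)=\max\{-1,\min\{1,u\}\}$. We can now prove our main result. The dimension bound in it does not depend on the number of points.

*Theorem 8:* For every $\eta>0$ there are a constant $C_\eta$ and a randomized algorithm with the following property. Given $x_1,\dots,x_n\in\mathbb R^d$ and $\gamma,\varepsilon\in(0,1/2]$, put

$$N=\exp\Big(C_\eta\,d^{1/2+\eta}\big(\ln(1/\gamma)/\varepsilon\big)^{C_\eta}\Big).$$

In time polynomial in $n$ and $N$, the algorithm outputs at most $N$ vectors spanning a space $\mathcal U\subseteq\mathbb R^n$. For every affine function $f$ with $\max_j|f(x_j)|\le1$,

$$\mathbb E\min_{p\in\mathcal U\cap[-1,1]^n}\ \frac1n\sum_{j=1}^n\big|p_j-\operatorname{clip}(f(x_j)/\gamma)\big|\le\varepsilon .$$

*Proof:* It suffices to obtain the exponent $1/2+10\eta$ for $\eta\le1/20$. Let $L=\lceil\log_2(1/\gamma)\rceil$ and $D=C_1d\,(L/\varepsilon)^{J/\eta}$, where $C_1$ is a large constant.

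*Construction.* We build a tree. Each node is a set of points together with a list of affine functions. The root, at level $0$, holds all the points and the list $\{0\}$. A node $S'$ at level $i\le L$ is expanded as follows.

1. Choose coordinates on the affine hull of $S'$ in which $S'$ has mean zero and identity covariance. Delete the points of squared norm above $D$.
2. Apply Proposition 6 to the remaining points. Delete the cells holding less than a fraction $\exp(-D^{1/2+2\eta})$ of them. The other cells are the children of $S'$.
3. Put $r=2^{-i}D^{\eta/2}$, $h=rD^{-4\eta}$, and $w=2r\sqrt D$. For each child $A$ and each $f_0$ in the list of $S'$, write $f_0=\langle v_0,Z\rangle+\text{const}$ in the normalized coordinates of $A$. Run Lemma 7 with $v_0$ and $r$, and put the resulting functions $\langle v_1,Z\rangle$ in the list of $A$.
4. For each such $A$ and $v_0$, add to the spanning set the vector $\mathbf 1_A$ and all vectors $\mathbf 1_A\,\mathbf 1\{\langle v_0,Z\rangle\ge kw\}\,\pi$. Here $k$ is an integer with $|k|\le1/w+3$, and $\pi$ is a monomial of degree at most $\lceil D^{1/2+5\eta}\rceil$.

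The number of vectors produced is $\exp(O(LD^{1/2+10\eta}))$, as required. By Markov's inequality, steps 1 and 2 delete a fraction $O(d/D+D^{-\eta})$ of $S'$.

*Analysis.* Fix $f$. Call a node at level $i$ *informed* if its list contains some $f_0$ such that $f-f_0$ has variance at most $4^{-i}$ on the node. The root is informed. We descend from the root through informed nodes, defining $p$ as we go. On deleted points and abandoned cells we set $p=0$.

At an informed node $S'$, write $f-f_0=\langle u,x\rangle+\text{const}$ in the coordinates of step 1, so that $\|u\|\le2^{-i}$. On a child $A$ write $f=\langle v,Z\rangle+b$, where $|b|\le1$. Then $v-v_0=(I+\Sigma_A)^{1/2}u$, and

$$\sum_A\frac{|A|}{|S'|}\,\|v-v_0\|^2\le2\|u\|^2 .$$

Abandon the children with $\|v-v_0\|>r$. They make up at most a fraction $2D^{-\eta}$ of $S'$. For any other child $A$ there are two cases.

In the first case, $h>\gamma$ and $|f|\le h$ on at least a fraction $2\beta$ of $A$. Since $r^2D^{-2\eta}\le4^{-i-1}$, Lemma 7 shows that $A$ is informed except with probability $1/D$. We descend to $A$ if it is informed, and abandon it otherwise. This case cannot occur when $i=L$.

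In the second case, either $h\le\gamma$, or $|f|\le h$ on less than a fraction $2\beta$ of $A$. Here we stop and define $p$ on $A$. Put $h'=\max\{h,\gamma\}$. The functions $\operatorname{clip}(f/h')$ and $\operatorname{clip}(f/\gamma)$ differ on at most a fraction $2\beta$ of $A$. Also $h'\le w/2$: this is clear for $i=0$, and for $i\ge1$ the previous descent implies $\gamma<2h$.

Let $k$ be an integer nearest to $-b/w$. Since $|\langle v-v_0,Z\rangle|\le w$, the cell $A$ splits into three parts:

- if $\langle v_0,Z\rangle\ge(k+2)w$, then $\operatorname{clip}(f/h')=1$;
- if $\langle v_0,Z\rangle<(k-2)w$, then $\operatorname{clip}(f/h')=-1$;
- otherwise, $|f|\le4w$.

Set $p=1$ and $p=-1$ on the first two parts, respectively. By Jackson's theorem [16], a $(1/h)$-Lipschitz function on $[-4w,4w]$ is uniformly within $O(w/(hm))$ of a polynomial of degree $m$. For $m=\lceil D^{1/2+5\eta}\rceil$ this error is $O(D^{-\eta})$. On the third part, let $p$ be this polynomial of $f$, scaled slightly so that its values lie in $[-1,1]$. The restriction of $p$ to $A$ lies in the span of the vectors from step 4.

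Summing over the levels, the expected mean error of $p$ is $O(L(d/D+D^{-\eta})+\beta)$. This includes the event that a numerical estimate fails. The error is at most $\varepsilon$ when $C_1$ is large enough. □

## III. Applications

We now return to kernels. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the operator $\mathbb E[K(X,\cdot)\otimes K(X,\cdot)]$ on $\mathcal H_K$. We compete with

$$\mathtt{opt}_\gamma=\inf_{\|f\|\le1}\tfrac12\,\mathbb E\big|\operatorname{clip}(f(X)/\gamma)-Y\big|\ \le\ \inf_{\|f\|\le1}\mathbb E\,\ell'_\gamma(f(X),Y).$$

The inequality holds pointwise in $f$, $X$, and $Y$.

*Theorem 9:* For every $\eta>0$ there are a constant $C_\eta$ and a learner with the following property. Let $\gamma,\varepsilon,\delta\in(0,1/2]$, and suppose the learner is given a number $d\ge1$ with

$$d\ \ge\ \sum_i\ln\Big(1+\frac{\lambda_i}{\varepsilon^2\gamma^2}\Big). \tag{8}$$

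Then, with probability at least $1-\delta$, it outputs a hypothesis $\widehat H$ such that

$$\mathtt{risk}(\widehat H)\le\mathtt{opt}_\gamma+\varepsilon .$$

The sample size, the running time, and the time to evaluate $\widehat H$ are at most

$$\exp\Big(C_\eta\,d^{1/2+\eta}\big(\ln(1/\gamma)/\varepsilon\big)^{C_\eta}\Big)\,\ln^2(2/\delta). \tag{9}$$

*Proof:* Excess risk $O(\varepsilon)$ suffices, since rescaling $\varepsilon$ by a constant changes the sum in (8) by at most a constant factor. Put $a=\varepsilon^2\gamma^2$. A candidate hypothesis stores $n$ labeled examples, $n-1$ further unlabeled instances, and a random seed. To classify $x$, it adds $x$ to the stored instances, lists the $2n$ instances in random order, and proceeds as follows.

1. Using the Gram matrix, project the instances on the eigenvectors of their empirical second-moment operator with eigenvalue above $a$. If there are more than $2d/\varepsilon$ such eigenvectors, predict $1$.
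2. Compute the space $\mathcal U$ of Theorem 8 for the projected points. Let $N$ be the bound of that theorem in dimension $\lceil 2d/\varepsilon\rceil$.
3. By linear programming, find $\widehat p\in\mathcal U$ minimizing $\sum|p_j-y_j|$ over the labeled points.
4. Choose the threshold $u$ for which $\operatorname{sgn}(\widehat p-u)$ makes the fewest errors on the labeled points, and use it to classify $x$.

Fix $f$ with $\|f\|\le1$, and let $x$ be the instance of a fresh example. We then have $2n$ independent examples, half of them with hidden labels.

Let $k$ be the number of $\lambda_i$ exceeding $a$. By interlacing, step 1 keeps at most $k+T/a$ directions, where $T$ is the empirical trace on the orthogonal complement of the top $k$ population eigenvectors. The mean of this bound is $\sum_i\min\{1,\lambda_i/a\}\le2d$. So step 1 gives up with probability at most $\varepsilon$.

The projection changes the values of $f$ by at most $\sqrt a$ in root mean square, and the projected function is still bounded by $1$. It therefore changes $\operatorname{clip}(f/\gamma)$ by at most $\varepsilon$ on average. Let $p^*\in\mathcal U$ be the approximant from Theorem 8. Its expected mean distance from $\operatorname{clip}(f/\gamma)$ is at most $2\varepsilon$.

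Now condition on the randomly ordered list of examples and on $\mathcal U$. The labeled points form a uniformly random half of the list. By Sauer's lemma, at most $(2n+1)^{N+1}$ sign patterns have the form $\operatorname{sgn}(p-u)$ with $p\in\mathcal U$. Apply Hoeffding's inequality for sampling without replacement, with $n$ of order $N\varepsilon^{-2}\ln(N/\varepsilon)$. Except with probability $\varepsilon$, every such pattern has error rates on the two halves that differ by at most $\varepsilon$.

For $u$ uniform on $[-1,1]$, we have $\mathbb P(\operatorname{sgn}(p_j-u)\ne y_j)\le|p_j-y_j|/2$. So the error rate in step 4 is at most half the mean of $|\widehat p_j-y_j|$ over the labeled points. By step 3, this is at most the same quantity for $p^*$.

The points with hidden labels are treated symmetrically. Taking expectations, the expected risk of the candidate is therefore at most

$$\tfrac12\mathbb E|\operatorname{clip}(f(X)/\gamma)-Y|+O(\varepsilon).$$

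Since $f$ was arbitrary, it is at most $\mathtt{opt}_\gamma+O(\varepsilon)$.

By Markov's inequality, with probability at least $\varepsilon/2$ the risk of a candidate exceeds its mean by at most $\varepsilon$. Generate $O(\varepsilon^{-1}\ln(2/\delta))$ independent candidates, and return the best one on a fresh validation sample of size $O(\varepsilon^{-2}\ln(2/(\varepsilon\delta)))$. □

Let us compare (9) with earlier bounds at fixed $\varepsilon$. Because $\sum_i\lambda_i\le1$, the choice $d=(\varepsilon\gamma)^{-2}$ is always admissible. So (9) is never worse than $\exp(\gamma^{-1-o(1)})$, which matches the exponent of [5].

Any polynomial decay of the spectrum improves that exponent. If $\lambda_i=O(i^{-s})$ with $s>1$, we may take $d=O(\gamma^{-2/s})$, and (9) becomes

$$\exp\big(\gamma^{-1/s-o(1)}\big).$$

Using [5], or using exhaustive search or [7] in the leading eigenspace, gives the exponent $\min\{1,2/s\}$ in place of $1/s$.

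The approximants in Theorem 8 are bounded, so they can be multiplied. This gives a result for compositions in which no margin appears.

*Corollary 10:* Let $\mathcal C$ be the class of functions $\Gamma(\operatorname{sgn}f_1,\dots,\operatorname{sgn}f_k)$ on $\{0,1\}^d$. Here $\Gamma:\{-1,1\}^k\to\{-1,1\}$ is arbitrary, and each $f_j$ is affine with integer coefficients of magnitude at most $W$. For every $\eta>0$ and every distribution of $(X,Y)$, one can find, with probability at least $1-\delta$, a hypothesis of risk at most $\min_{h\in\mathcal C}\mathtt{risk}(h)+\varepsilon$ in time

$$\exp\Big(C_\eta\,d^{1/2+\eta}\big(k\ln(2dW)/\varepsilon\big)^{C_\eta}\Big)\ln^2(2/\delta).$$

*Proof:* With the convention $\operatorname{sgn}0=1$, replace $f_j$ by $(f_j+\frac12)/((d+2)W)$. This function is bounded by $1$. Its sign equals $\operatorname{clip}(f_j/\gamma)$ for $\gamma=1/(2(d+2)W)$.

Apply Theorem 8 with accuracy $\varepsilon/k$. The pointwise products of at most $k$ spanning vectors span a space of dimension at most $(N+1)^k$. The multilinear extension of $\Gamma$ is $1$-Lipschitz in each coordinate on $[-1,1]^k$. Evaluating it at the $k$ approximants gives an element of this space within expected mean distance $\varepsilon$ of the target. The proof of Theorem 9 now applies with this space, omitting step 1. □

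When $k$, $\ln W$, and $1/\varepsilon$ are all $d^{o(1)}$, the running time is $2^{d^{1/2+o(1)}}$. The algorithm of [9] has this running time for $k=o(\log d/\log\log d)$ and noiseless labels. On the other hand, [9] allows arbitrary real weights and instances, which Corollary 10 does not.

## IV. Conclusion and Open Problems

We have shown that the ramp-loss bound can be attained, for every distribution, in time exponential in roughly the square root of the effective dimension. The log-determinant that measures statistical complexity in [1] thus also bounds the computational cost of passing from the hinge loss to the ramp loss.

Our hypothesis is not a halfspace. This appears unavoidable, since under the randomized exponential time hypothesis a proper learner needs time $2^{(1/\gamma)^{2-o(1)}}$ [17].

The result has two limitations. The constant $C_\eta$ grows quickly as $\eta$ decreases, and we do not know whether $d^\eta$ can be replaced by a power of $\ln d$. Also, the construction uses one level for each bit of $1/\gamma$, so it does not cover exponentially small margins. It would be interesting to obtain the exponent $1/2$ for all halfspaces in $\mathbb R^d$.

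We have proved no lower bound, and we do not know whether $1/2$ is the best possible exponent.

## Appendix
## Proof of Lemma 5

Let $B$ be the cell of $\mathcal P$ containing $X$, and put

$$T_B=Q_B^{1/2}-I,\qquad\widetilde Z=Q_B^{-1/2}(Z-a_B),\qquad W=Z-\widetilde Z=a_B+T_B\widetilde Z .$$

Given $B$, the vector $\widetilde Z$ is the image of the normalized point of $B$ under an orthogonal map, because $MQ_B^{-1}M=(I+\Sigma_B)^{-1}$. So with $\bar\phi=\mathbb E\phi(Z)$ and $\phi_B=\mathbb E[\phi(\widetilde Z)\mid B]$, we have

$$\Phi(A)=\|\bar\phi\|^2,\qquad\Phi(\mathcal P)=\mathbb E\|\phi_B\|^2 .$$

Both $Z$ and $\widetilde Z$ have second-moment matrix at most $I$. Together with (4), this gives

$$\mathbb E\|W\|^2\le\mathbb E(\|a_B\|^2+\|T_B\|^2)\le G,\qquad\mathbb EWW^\top\preceq4I. \tag{10}$$

Let $q(u)=\sum_{j=1}^J(tu)^j$, so that $\langle\phi(z),\phi(z')\rangle=q(\langle z,z'\rangle)$. Write $\sigma=\sigma(A)$ and $\mathrm{err}=t^2G+D^{-2J-4}$.

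We use the following truncation repeatedly. The set $A$ and all cells of $\mathcal P$ are smooth, so Lemma 2 bounds both $\|\mathbb EZ^{\otimes k}\|^2$ and $\|\mathbb E\widetilde Z^{\otimes k}\|^2$ by $O(D^{k/2})$. Hence, for even $k$, each of

$$\langle Z,Z'\rangle,\qquad\langle\widetilde Z,Z'\rangle,\qquad\langle\widetilde Z,\widetilde Z'\rangle$$

has $k$th moment $O(D^{k/2})$. It therefore exceeds $1/t$ in magnitude with probability $O(D^{-2\eta k})$. All integrands below are bounded by a power of $D$ depending only on $J$. Taking $k$ large, we may assume in error terms that these inner products lie in $[-1/t,1/t]$, at an additive cost $O(D^{-2J-4})$. On that interval $|q''|\lesssim t^2$.

*Part (a).* Define the feature vector $e_B$ whose $j$th component is

$$t^{j/2}\,\mathbb E_{Z'}\Big[\frac{d}{ds}(Z'+sT_BZ')^{\otimes j}\Big|_{s=0}+c_j\,t\,\langle a_B,Z'\rangle\,Z'^{\otimes j}\Big],$$

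where $c_j=j+1$ for $j<J$ and $c_J=0$. Since $\mathbb EZ'=0$, for every $z$,

$$\langle\phi(z),e_B\rangle=\mathbb E_{Z'}\big[q'(\langle z,Z'\rangle)\,\langle a_B+T_Bz,Z'\rangle\big].$$

Expand $q$ around $\langle\widetilde Z,Z'\rangle$ and use $\mathbb E\langle W,Z'\rangle^2\le G$. This yields

$$\mathbb E\langle\bar\phi-\phi_B,\bar\phi\rangle=\mathbb E\big[q(\langle Z,Z'\rangle)-q(\langle\widetilde Z,Z'\rangle)\big]=\mathbb E\langle\phi_B,e_B\rangle+O(\mathrm{err}).$$

Put $\Xi=\mathbb E\|\phi_B-\bar\phi-e_B\|^2$. Completing the square gives

$$\Phi(\mathcal P)-\Phi(A)=\Xi-\mathbb E\|e_B\|^2-2\,\mathbb E\langle\bar\phi,e_B\rangle+O(\mathrm{err}). \tag{11}$$

Let $\Omega=\mathbb E[q'(R)\,ZZ'^\top]$. For a unit vector $v$,

$$v^\top\Omega v=\sum_{j=2}^Jj\,t^j\big\|\mathbb E\langle v,Z\rangle Z^{\otimes(j-1)}\big\|^2 .$$

Since $\langle v,Z\rangle$ is centered and has variance at most $1$, it follows that $0\preceq\Omega\preceq Jt\sigma I$.

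For fixed $a=a_B$ and $T=T_B$, direct differentiation gives

$$\begin{aligned}\|e_B\|^2=\operatorname{tr}(T^2\Omega)+t^2\sum_{j=1}^J\mathbb E\Big[&\,j(j-1)(tR)^{j-2}\langle Z,TZ'\rangle^2\\&+jc_j(tR)^{j-1}\langle Z,TZ'\rangle\langle a,Z+Z'\rangle\\&+c_j^2(tR)^j\langle a,Z\rangle\langle a,Z'\rangle\Big],\end{aligned}$$

where $Z$ and $Z'$ are independent normalized points of $A$. We have $\mathbb E\langle Z,TZ'\rangle^2\le\|T\|^2$ and $\mathbb E\langle a,Z\rangle^2\le\|a\|^2$. Truncating, averaging over $B$, and using (10), we get

$$\mathbb E\|e_B\|^2=\mathbb E\operatorname{tr}(T_B^2\Omega)+O(\mathrm{err}). \tag{12}$$

Since $\mathbb Ea_B=0$, we also have $\mathbb E\langle\bar\phi,e_B\rangle=\mathbb E\operatorname{tr}(T_B\Omega)$. Finally,

$$\mathbb E(T_B^2+2T_B)=\mathbb EQ_B-I\preceq0 .$$

So the two trace terms in (11) make a nonnegative contribution together, and

$$\Phi(\mathcal P)-\Phi(A)\ge\Xi-O(\mathrm{err}). \tag{13}$$

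This proves (a).

*Part (b).* Suppose $\sigma>D^\eta t$. Let $F$ be the component of $\phi(Z)-\bar\phi$ along a leading unit eigenvector of its covariance. Then $\mathbb EF^2=\sigma$ and $|F|\le2D^{J/2}$. In the identity

$$\sigma=\int_0^\infty2u\,\mathbb P(|F|\ge u)\,du,$$

the range $u\le\sqrt\sigma/2$ contributes at most $\sigma/4$. Hence, after changing the sign of $F$ if necessary, there is $u>0$ such that $A_1=\{F\ge u\}$ has probability $p$ with $pu^2\gtrsim\sigma/\ln D$. Such a threshold is found by trying all values of $F$. It follows that $p\ge D^{-J-2}$ and

$$\big\|\mathbb E\mathbf 1_{A_1}(\phi(Z)-\bar\phi)\big\|^2\ge p^2u^2\gtrsim p\sigma/\ln D. \tag{14}$$

Take $\mathcal Q=\{A_1,A\setminus A_1\}$, so that $H(\mathcal Q)\lesssim p\ln D$. If $G\ge p\rho$, the first alternative of (b) holds. Assume therefore that $G<p\rho$. Then each of $tp$, $t\sigma G$, and $\mathrm{err}$ is $O(p\sigma D^{-\eta})$.

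Since $\mathcal P$ refines $\mathcal Q$, the vector in (14) equals

$$\mathbb E\mathbf 1_{A_1}\big(\phi(Z)-\phi(\widetilde Z)\big)+\mathbb E\mathbf 1_{A_1}e_B+\mathbb E\mathbf 1_{A_1}(\phi_B-\bar\phi-e_B). \tag{15}$$

The squared norm of the first term is the expectation, restricted to $X,X'\in A_1$, of

$$q(\langle Z,Z'\rangle)-q(\langle\widetilde Z,Z'\rangle)-q(\langle Z,\widetilde Z'\rangle)+q(\langle\widetilde Z,\widetilde Z'\rangle).$$

Expand this around $R$. By (10) and truncation, the second-order remainder contributes $O(\mathrm{err})$. The only surviving first-order term is $q'(R)\langle W,W'\rangle$, and it contributes

$$\sum_{j=1}^Jj\,t^j\big\|\mathbb E\mathbf 1_{A_1}W\otimes Z^{\otimes(j-1)}\big\|^2\lesssim t\,\|\mathbb E\mathbf 1_{A_1}W\|^2(1+\|\bar\phi\|^2)+t\sigma\,\mathbb E\|W\|^2\lesssim tp+t\sigma G .$$

Here we split $\phi(Z)$ into its mean and its centered part. We then used $\|\bar\phi\|^2\lesssim t^2D\le1$ and $\|\mathbb E\mathbf 1_{A_1}W\|^2\le4p$, which follows from (10).

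By (12) and $\Omega\preceq Jt\sigma I$, the second term of (15) has squared norm $O(t\sigma G+\mathrm{err})$. Thus the first two terms have squared norm $O(p\sigma D^{-\eta})$, which is negligible compared with (14).

By Cauchy–Schwarz, the third term has squared norm at most $p\,\Xi$. Hence

$$\Xi\gtrsim\sigma/\ln D\ge D^\eta t/\ln D,$$

so $\Xi\ge2t$ for large $D$. The second alternative of (b) now follows from (13). □
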